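# On the error of sparse solutions up to the uniqueness limit: random delays stabilize every flat dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ dictionary, and let $\sigma^{(j)}_{\min}(A)$ be the least singular value among its submatrices with $j$ columns. These numbers bound the error of any estimate of a sparse solution, however it was obtained. For structured dictionaries, the usual lower bounds stop short of the uniqueness limit $j=n$ by logarithmic factors. Does stability persist in the remaining range? We take an *arbitrary* matrix with entries of equal modulus and give each row one random delay. We prove that, with high probability, $\log(1/\sigma^{(j)}_{\min})$ is at most polynomial in $\epsilon^{-1}\log m$ for *every* $j$ with $|j-n|\ge\epsilon n$, whatever the ratio $m/n$. The tall submatrices give an error bound for sparse recovery, and the wide ones give an error bound for correcting gross errors. Both come within $\epsilon n$ of the uniqueness limit. At $j=n$ the conclusion can fail.

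## I. Introduction and problem statement

Compressed sensing, source separation and decoding over the real or complex field all lead to an underdetermined system $As=x$ with a sparse solution $s_0$. Let $A$ be $n\times m$, with $m>n\ge2$ and unit norm columns. If every $n$ columns are independent, a solution with $k$ nonzero entries is the unique sparsest one whenever $2k\le n$ [2], [3].

Babaie-Zadeh, Jutten and Mohimani [1] made this quantitative. Let $h(k,s)$ be the $k$-th largest magnitude of an entry of $s$. They showed that every estimate $\hat s$ satisfies

$$\|\hat s-s_0\|_2\le\Big(\frac1{\sigma^{(2k)}_{\min}(A)}+1\Big)m\,h(k+1,\hat s)+\frac{\|A(\hat s-s_0)\|_2}{\sigma^{(2k)}_{\min}(A)}. \tag{1}$$

The constant is intractable to compute. Their probabilistic bound covers Gaussian dictionaries, in a small part of the uniqueness range. This leaves the question: *for a structured dictionary, is an approximately sparse solution close to the true one throughout the uniqueness range?*

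We study the following dictionaries. Write $e(u)=\exp(2\pi\sqrt{-1}\,u)$, fix any numbers $\theta_{i\xi}$ of modulus one, and let

$$A_{i\xi}=n^{-1/2}\,\theta_{i\xi}\,e(\xi t_i),\qquad 1\le i\le n,\quad 0\le\xi<m, \tag{2}$$

where the *delays* $t_i$ are independent and uniform on $[0,1)$. Thus sensor $i$ has an arbitrary all-pass response and is read once, at a random time.

**Theorem 1.** *There is an absolute constant $C$ such that, for every choice of $(\theta_{i\xi})$ and every $0<\epsilon\le1/2$, with probability at least $1-1/m$,*

$$\sigma^{(j)}_{\min}(A)\ge\exp\big(-C(\epsilon^{-1}\ln m)^{60}\big)\quad\text{for all }1\le j\le m\text{ with }|j-n|\ge\epsilon n. \tag{3}$$

**Remark 1.** The choice $\theta\equiv1$ gives random samples of a trigonometric polynomial. Every dimension $d$ is also covered. For frequencies $\omega\in\{0,\dots,N-1\}^d$, put $v=(1,N,\dots,N^{d-1})$ and $\xi=\langle\omega,v\rangle$. Write the $i$-th uniform point of the torus as $\tau_i+t_iv$, with $\tau_i$ uniform, and condition on the $\tau_i$.

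**Remark 2.** The starting matrix may have very small spark. For example, random rows of a Walsh–Hadamard matrix have $k$-sparse null vectors, over a wide range of $k$, unless $n\gtrsim k\log k\log(m/k)$ [14]. One delay per row removes this defect.

For Gaussian matrices, bounds on the two sides of $j=n$ appear in [4], [5], and $j=n$ is treated in [6]. There, a single submatrix fails so rarely that one can take a union bound over all submatrices. This is impossible for (2). When $\theta\equiv1$, a gap of length $u/n$ between delays has probability at least about $e^{-u}$, and it already makes a singular value exponentially small in $u$.

For Fourier-type matrices, the known uniform bounds come from restricted isometry [7]–[9] and require $n/j$ to grow at least logarithmically. Chebotarëv's theorem [10] and analytic genericity [11] give uniqueness without such factors, but no comparable error constant. Consecutive Fourier samples reach the uniqueness limit with exponentially bad conditioning [12], [13]. We know of no earlier subexponential bound for all submatrices at a fixed ratio $j/n$, even for $\theta\equiv1$.

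The proof adapts several known ideas: Newman's rational approximation [16], logarithmic derivative estimates as in [17], Landau's trace count [18], the spread boosting of [20], containers [21], and Maurey's empirical method [22]. Proposition 1(a) is an analytic relative of the subspace design property of multiplicity codes [19].

The paper is organized as follows. Section II gives a first bound, in which each sensor also reports some derivatives. Sections III and IV remove the derivatives for tall and wide submatrices, respectively. Section V states the error bounds in the noisy case and shows that some loss is necessary. Two technical proofs are left to the Appendix.

## II. A first bound

### A. Definitions and notations

Unmarked norms are Euclidean. The letter $C$ denotes absolute constants that may change, while numbered constants are fixed and sufficiently large. Since $j$ is an integer, we may assume $\epsilon\ge1/n$. Put $\gamma=\epsilon/400$ and

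$$w=\max\Big\{1,\Big\lfloor\frac{\gamma^2n}{25C_1\ln^5m}\Big\rfloor\Big\},\qquad r=\lceil2n/w\rceil\le C\epsilon^{-2}\ln^5m.$$

Let $\bar w=25w\ln m$ if $w>1$, and $\bar w=1$ otherwise. Let $\mathcal R$ be the event that

$$\big|\|Az\|^2-\|z\|^2\big|\le\tfrac\gamma2\|z\|^2\quad\text{whenever }\|z\|_0\le\bar w.$$

**Lemma 1.** $\mathbb P(\mathcal R)\ge1-m^{-2}$.

*Proof.* The case $\bar w=1$ is trivial. Otherwise we use [23, Th. 5.71]. It implies that an $n\times2m$ real matrix with independent isotropic rows and entries bounded by $\sqrt2$, divided by $\sqrt n$, has expected restricted isometry constant of order $k\ge2$ at most $\gamma/8$ when $n\ge C\gamma^{-2}k\ln^4m$.

Apply this to the real functionals $z\mapsto\sqrt{2n}\,\mathrm{Re}\big(e(\phi_i)(Az)_i\big)$, with independent uniform $\phi_i$. Let $D$ be the supremum of $|\|Az\|^2-1|$ over $\bar w$-sparse unit vectors. Jensen's inequality in the $\phi_i$ gives $\mathbb ED\le\gamma/8$.

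The summands $|(Az)_i|^2$ are bounded by $b=\bar w/n$, and their variances sum to at most $b$. Talagrand's inequality [24] therefore gives $D\le2\mathbb ED+C(\sqrt{bu}+bu)$ with probability at least $1-e^{-u}$. Take $u=2\ln m$. ∎

A *partition* means a division of $\{0,\dots,m-1\}$ into $r$ consecutive, possibly empty, *bands* $I_1,\dots,I_r$. There are at most $m^{2r}$ partitions. The *load* of a set $T$ is $\max_b|T\cap I_b|$, and the load of a vector is that of its support. Every set of at most $2n$ elements has load at most $w$ for some partition.

The next lemma is proved in Appendix A.

**Lemma 2.** *There is an integer $L\le Cr\ln^2m\le C\epsilon^{-2}\ln^7m$ with the following property. For every partition there are polynomials $p,q_1,\dots,q_r$ of degree at most $L$, with coefficients bounded by $m^{CL}$, such that for all $\xi\in\{0,\dots,m-1\}$,*

$$p(\xi)\ge1,\qquad |q_b(\xi)/p(\xi)-\mathbf 1_{I_b}(\xi)|\le\gamma/(10m).$$

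With $\partial=(2\pi\sqrt{-1})^{-1}d/dt$, define

$$f_i(s;t)=\sum_\xi s_\xi\theta_{i\xi}e(\xi t),\qquad J_i(s)=\max_{0\le l\le L}|\partial^lf_i(s;t_i)|.$$

Given a partition, let $P=\mathrm{diag}(p(\xi))$, and let $M$ be the $nr\times m$ matrix

$$M_{(i,b),\xi}=A_{i\xi}\,q_b(\xi)/p(\xi).$$

For a set $S$ of sensors, $M_S$ consists of the rows with $i\in S$. It depends only on the delays in $S$.

Since $(MPs)_{(i,b)}=n^{-1/2}q_b(\partial)f_i(s;t_i)$, there is $K_0=m^{CL}$ such that

$$\|s\|\le\|Ps\|,\qquad J_i(s)\le K_0\|s\|,\qquad \|M_SPs\|\le K_0\max_{i\in S}J_i(s). \tag{4}$$

Replacing $q_b/p$ by $\mathbf 1_{I_b}$ changes $M$ by at most $\gamma/7$ in Frobenius norm, and turns $\|Mz\|^2$ into $\sum_b\|Az_{I_b}\|^2$. Hence, on $\mathcal R$,

$$\big|\|Mz\|^2-\|z\|^2\big|\le\gamma\|z\|^2\quad\text{for all $z$ of load at most }\bar w. \tag{5}$$

Moreover, every column of $M_S$ has squared norm between $(1-\gamma)|S|/n$ and $(1+\gamma)|S|/n$.

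### B. The bound

The following proposition says that $a$ sensors, with their derivatives, account for a fraction $a/n$ of the dimensions.

**Proposition 1.** *Assume $\mathcal R$. Let $T$ have load at most $\bar w$, and let $|S|=a\ge1$.*

*a) There is a subspace $V(T,S)\subset\mathbb C^T$, determined by $T$ and $M_{S^c}$, such that*

$$\dim V(T,S)\le(1+4\gamma)\frac{|T|a}n,\qquad \mathrm{dist}(z,V(T,S))\le\gamma^{-1/2}\|M_{S^c}z\|\quad(z\in\mathbb C^T).$$

*b) If $|T|\ge(1+\epsilon)n$, every subspace of $\mathbb C^T$ of codimension at most $(1+\epsilon/2)a$ contains a unit vector with $\|M_Sz\|\ge1/(2m)$.*

*Proof.* a) Take the span of the eigenvectors of the form $\|M_{S^c}z\|^2$ on $\mathbb C^T$ whose eigenvalues are at most $\gamma$. The distance bound is immediate. By (5), each of these orthonormal vectors has $\|M_Sz\|^2\ge1-2\gamma$. The squared Frobenius norm of $M_S$ on $\mathbb C^T$ is at most $(1+\gamma)|T|a/n$, which bounds their number.

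b) The same squared norm is at least $(1-\gamma)(1+\epsilon)a$. By (5), the orthogonal complement of the subspace contributes at most $(1+\gamma)(1+\epsilon/2)a$. The remainder is at least $\epsilon/4\ge1/(4m)$, and it is shared among at most $m$ basis vectors. ∎

To return from derivatives to samples, we use the following estimate.

**Lemma 3.** *Let $f$ have frequencies in $\{0,\dots,m-1\}$, and let $0<\delta<1$. Outside a set of $t\in[0,1)$ of measure at most $\delta$,*

$$\max_{l\le L}|\partial^lf(t)|\le(Lm^2/\delta)^L|f(t)|. \tag{6}$$

*Proof.* Regard $f,\dots,\partial^{L-1}f$ as polynomials in $e(t)$. The nonzero ones have at most $Lm$ roots in total. Put $\eta=\delta/(Lm)$. The set where $e(t)$ is within $\eta$ of a given root has measure at most $\eta$. Outside these sets, the formula for the logarithmic derivative gives $|\partial^{l+1}f|\le(m/\eta)|\partial^lf|$ for each $l<L$. ∎

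## III. A bound for tall submatrices

### A. The lower bound

**Theorem 2.** *Let $j=\lfloor(1-\epsilon)n\rfloor$. The probability that $\mathcal R$ holds and $\sigma^{(j)}_{\min}(A)<\exp(-C(\epsilon^{-1}\ln m)^{40})$ is at most $m^{-2}$.*

**Remark.** Suppose a sparse vector has tiny samples, and its derivatives are tiny outside a set $S$ of sensors. We will shrink $S$ by a fixed fraction using only the randomness of the delays in $S$. When $S$ is small, this cannot pay for a union bound over all supports. The main step is to show that few supports are relevant.

### B. Proof

Given a partition, a set $S$ and $\lambda>0$, define

$$X=\{z:\ \|z\|\le1,\ \|z\|_0\le j,\ z\text{ has load at most }w,\ \|M_{S^c}z\|\le\lambda\}.$$

**Proposition 2.** *Assume $\mathcal R$. Let $|S|=a\ge1$, let $B$ be an integer with $2^B\ge400m$, and let $\lambda\ge2^{-B^2}$. There is a family $\mathcal T$ of sets of size at most $j$ and load at most $w$, with*

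$$\ln|\mathcal T|\le Car^2B\ln^2(mB), \tag{7}$$

*such that every $z\in X$ satisfies $\|z_{T^c}\|\le2^{3B}\lambda$ for some $T\in\mathcal T$.*

The proof is in Appendix B. Note that (7) is proportional to $a$ rather than $j$. It also grows essentially like $B$, although the precision is $B^2$ bits.

**Lemma 4.** *Let $|S|=a$, let $V\subset\mathbb C^m$ be a fixed subspace of dimension $d\le(1-\epsilon/2)a$, and let $0<\delta<1/m$. Except with probability at most $4^a(m\delta)^{\epsilon a/4}$, there is $G\subset S$ with $|G|\ge\epsilon a/4$ such that*

$$J_i(v)\le m(Lm^2/\delta)^L\max_{i'\in S}|f_{i'}(v;t_{i'})|\qquad(v\in V,\ i\in G).$$

*Proof.* We may assume $d\ge1$. For fixed $v\ne0$, we have $f_i(v;t_i)\ne0$ almost surely. By induction, any $d$ of the functionals $v\mapsto f_i(v;t_i)$ are almost surely independent on $V$. For $H\subset S$ with $|H|=d$, let $(v_b^H)_{b\in H}$ be the dual basis. It depends only on the delays in $H$.

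Call $i\in S\setminus H$ *bad for $H$* if (6) fails at $t_i$ for some $f_i(v_b^H;\cdot)$. Given the delays in $H$, these events are independent, each with probability at most $m\delta$. A union bound shows that, outside the stated probability, every $H$ has fewer than $\epsilon a/4$ bad indices.

Now choose $H$ to maximize the modulus of the determinant of its functionals on $V$. Cramer's rule gives $|f_i(v_b^H;t_i)|\le1$ for all $i\in S$. Let $G$ consist of the indices of $S\setminus H$ that are not bad. The claim follows from (6) and $v=\sum_{b\in H}f_b(v;t_b)v_b^H$. ∎

*Proof of Theorem 2.*

*Step 1) Parameters.* Put $R=\lceil4\epsilon^{-1}\ln n\rceil+1$ and

$$\ln(1/\delta)=C_2\epsilon^{-1}r^2B\ln^2(mB),\qquad K=16\gamma^{-1/2}2^{3B}K_0^2m^2(Lm^2/\delta)^L.$$

The constant $C_2$ is chosen in Step 2, independently of $B$. Then

$$(R+1)\ln K\le C\epsilon^{-8}(\ln m)^{18}B\ln^2(mB).$$

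Taking $B=\lceil C_3(\epsilon^{-1}\ln m)^{20}\rceil$ makes this at most $B^2\ln2$. All the levels $\lambda_l=K^{l-R-1}$, $0\le l\le R$, are therefore at least $2^{-B^2}$.

*Step 2) The union bound.* Fix a partition, a level $\lambda_l$, a set $S$ of size $a\ge1$, and the delays outside $S$. These determine $X$ and all the spaces $V(T,S)$.

If no choice of the remaining delays satisfies $\mathcal R$, there is nothing to bound. Otherwise, apply Propositions 1 and 2 with one such choice. Their conclusions concern only $X$ and $V(T,S)$. We thus obtain a family $\mathcal T$, independent of the actual delays in $S$, with $\dim V(T,S)\le(1-\epsilon/2)a$ for every $T\in\mathcal T$.

Apply Lemma 4 to each $P^{-1}V(T,S)$. For large $C_2$, the total failure probability is at most

$$m^{2r}(R+1)\sum_{a\ge1}n^a\,e^{Car^2B\ln^2(mB)}\,4^a(m\delta)^{\epsilon a/4}\le m^{-2}.$$

From now on, assume $\mathcal R$ and that none of these failures occurs.

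*Step 3) Shrinking $S$.* Let $s\ne0$ be $j$-sparse. Choose a partition for which its load is at most $w$, and scale $s$ so that $z=Ps$ has norm one. Suppose that $|f_i(s;t_i)|\le\lambda_0$ for all $i$.

We construct sets $S_l$ with

$$|S_l|\le(1-\epsilon/4)^ln,\qquad \|M_{S_l^c}z\|\le\lambda_l.$$

Start with all sensors. If $S_l$ is empty, keep it empty. Otherwise $z$ belongs to the set $X$ defined by $S_l$ and $\lambda_l$. For the set $T$ given by Proposition 2, (5) yields $\|M_{S_l^c}z_T\|\le3\cdot2^{3B}\lambda_l$. By Proposition 1(a), there is $v\in P^{-1}V(T,S_l)$ with

$$\|v-s\|\le\beta:=4\gamma^{-1/2}2^{3B}\lambda_l.$$

All samples $f_i(v;t_i)$ have modulus at most $2m\beta$. For the set $G$ of Lemma 4, (4) then gives

$$\|M_Gz\|\le K_0\big(2m^2\beta(Lm^2/\delta)^L+K_0\beta\big)\le\tfrac34K\lambda_l.$$

Thus $S_{l+1}=S_l\setminus G$ has the required properties.

Finally $S_R$ is empty, so $\|Mz\|\le1/K$, contradicting (5). Some sample must therefore exceed $\lambda_0$. Since $\|s\|\le1$, we conclude that $\|As\|\ge n^{-1/2}2^{-B^2}\|s\|$. ∎

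## IV. A bound for wide submatrices

### A. The lower bound

**Theorem 3.** *Let $j=\lceil(1+\epsilon)n\rceil\le m$. The probability that $\mathcal R$ holds and $\sigma^{(j)}_{\min}(A)<\exp(-C(\epsilon^{-1}\ln m)^{60})$ is at most $m^{-2}$.*

**Remark 1.** The sequence $\sigma^{(j)}_{\min}$ is nonincreasing for $j\le n$ and nondecreasing for $j\ge n$ [1]. Since $m\ge3$, Lemma 1 and Theorems 2 and 3 prove Theorem 1.

**Remark 2.** Theorem 3 does not follow by transposing Theorem 2, because the delays act only on rows. We must now exclude an approximate linear relation among the rows. We will show that such a relation forces many delays into very small sets.

### B. Proof

Put $\mu=(\epsilon/(32L))^2$ and $K_1=2m^3K_0$. For $G\subset S$, call a set $U$ of columns *separating for $(S,G)$* if, for each $i\in G$, there is $s^i\in\mathbb C^U$ with $\|s^i\|_1\le1$ such that

1. $f_{i'}(s^i;t_{i'})=0$ for all $i'\in S$;
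2. $\partial^lf_{i'}(s^i;t_{i'})=0$ for all $l\le8L$ and $i'\in G\setminus\{i\}$;
3. $J_i(s^i)\ge1/K_1$.

This property passes to subsets of $G$.

**Proposition 3.** *Assume $\mathcal R$. If $|T|=j$ and $|S|=a\ge1$, there are $G\subset S$ and $U\subset T$, with $|G|\ge\mu a$ and $|U|\le9La$, such that $U$ is separating for $(S,G)$.*

*Proof.* Since $j\le2n$, we may choose a partition in which $T$ has load at most $w$. For $H\subset S$, let $Z(H)\subset\mathbb C^T$ consist of the vectors whose samples vanish on $S$ and whose derivatives up to order $8L$ vanish on $H$. Its codimension is at most $a+8L|H|$.

Call $i\in S$ *visible from $H$* if some $s\in Z(H)$ with $\|s\|\le1$ has $J_i(s)\ge1/(2mK_0)$. Such an index lies outside $H$ and is visible from every subset of $H$. By Proposition 1(b), applied to $PZ(H)$, and by (4), a visible index exists whenever

$$|H|\le b:=\lfloor\epsilon a/(16L)\rfloor.$$

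Put $g=\lfloor b/2\rfloor+1\ge\epsilon a/(32L)$. Starting from any $H$ of size $g-1$ and adding visible indices one at a time, we find at least $g$ indices visible from $H$. Consequently, a uniformly random $g$-subset of $S$ has, on average, at least $g^2/a\ge\mu a$ elements that are visible from the rest of it. Choose a subset with at least this many, and let $G$ consist of those elements.

The resulting vectors satisfy 1) and 2). To reduce their supports, consider the matrix of the functionals $\partial^lf_i(\cdot\,;t_i)$ on $\mathbb C^T$, for $i\in S$ and $l\le8L$. Its rank is at most $9La$. Let $U$ index a column basis of maximal volume. Every column is a combination of these with coefficients of modulus at most one. Each vector can therefore be replaced by one on $U$, with the same functional values and with $\ell^1$ norm at most $m^2$. Dividing by $m^2$ gives 3). ∎

**Proposition 4.** *Fix $G\subset S$, a set $U$, and $W\ge C_4L^2\ln m$. Let $\mathcal B$ be the event that $U$ is separating for $(S,G)$ and that some $c\in\mathbb C^S$ satisfies*

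$$1\le|c_i|\le e^W\quad(i\in G),\qquad \Big|\sum_{i\in S}c_i\theta_{i\xi}e(\xi t_i)\Big|\le me^{-W}\quad(\xi\in U). \tag{8}$$

*Then $\mathbb P(\mathcal B)\le\exp(-W|G|/(8L))$.*

*Proof.* Fix the delays outside $G$. Divide $[0,1)^G$ into cubes of side $\rho=1/\lceil2\pi me^{W/(4L)}\rceil$. In a cube that meets $\mathcal B$, fix one point $t\in\mathcal B$ and its separating vectors $s^i$.

Let $t'$ be any point of $\mathcal B$ in this cube, with vector $c'$ in (8). For $i\in G$,

$$\Big|\sum_{i'\in S}c'_{i'}f_{i'}(s^i;t'_{i'})\Big|\le me^{-W}.$$

The terms outside $G$ vanish by 1). By 2) and Taylor's theorem, each term with $i'\in G\setminus\{i\}$ is at most $e^W(2\pi m\rho)^{8L}\le e^{-W}$. Hence

$$|f_i(s^i;t_i')|\le2me^{-W}.$$

Between $t_i$ and $t_i'$, each derivative of order at most $L$ changes by at most $2\pi m^{L+1}\rho\le1/(2K_1)$. By 3),

$$\max_{l\le L}|\partial^lf_i(s^i;t_i')|\ge\frac1{2K_1}>e^{W/2}|f_i(s^i;t_i')|.$$

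By Lemma 3, $t_i'$ lies in a set of measure at most $Lm^2e^{-W/(2L)}\le\rho e^{-W/(8L)}$. This set depends only on $i$ and the fixed vector $s^i$. Thus $\mathcal B$ occupies at most a fraction $\exp(-W|G|/(8L))$ of each cube. ∎

*Proof of Theorem 3.* Put

$$R=\lceil2\mu^{-1}\ln n\rceil+1,\qquad W=C_5L^2R\mu^{-1}\ln m.$$

For each $a\ge1$, there are at most $m^{CLa}$ triples $(S,G,U)$ with $|S|=a$, $|G|\ge\mu a/(2R)$ and $|U|\le9La$. By Proposition 4, the probability that $\mathcal B$ occurs for any such triple, with any $a$, is at most $m^{-2}$. Assume $\mathcal R$ and that none occurs.

Suppose that $|T|=j$, that $\max_i|c_i|=1$, and that

$$\Big|\sum_{i=1}^nc_i\theta_{i\xi}e(\xi t_i)\Big|\le e^{-(R+1)W}\qquad(\xi\in T). \tag{9}$$

Let $S_l=\{i:|c_i|>e^{-lW}\}$. The set $S_1$ is nonempty and $(1-\mu/2)^Rn<1$. Hence some $1\le l\le R$ satisfies

$$|S_{l+1}\setminus S_l|<\tfrac\mu2|S_{l+1}|.$$

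Apply Proposition 3 to $S=S_{l+1}$, and write $a=|S|$. At least $\mu a/2$ elements of $G$ lie in $S_l$. For some $1\le l'\le l$, at least $\mu a/(2R)$ of them therefore satisfy

$$e^{-l'W}<|c_i|\le e^{-(l'-1)W}.$$

Replace $G$ by this subset, restrict $c$ to $S$, and multiply it by $e^{l'W}$. The sums in (9) become at most $(n+1)e^{-W}\le me^{-W}$. So (8) holds, which is a contradiction.

Thus (9) is impossible, and $\sigma^{(j)}_{\min}(A)\ge n^{-1}e^{-(R+1)W}$. Finally,

$$(R+1)W\le CL^8\epsilon^{-6}\ln^3m\le C\epsilon^{-22}\ln^{59}m.\qquad∎$$

## V. The noisy case

### A. The error bounds

**Theorem 4.** *Let $\Gamma=\exp(C(\epsilon^{-1}\ln m)^{60})$. With probability at least $1-1/m$, the following hold for all $k\ge1$, all $k$-sparse $s_0$, and all noise vectors $\mathbf n$.*

*a) If $2k\le(1-\epsilon)n$ and $x=As_0+\mathbf n$, every $\hat s$ satisfies*

$$\|\hat s-s_0\|\le\Gamma\big(h(k+1,\hat s)+\|A\hat s-x\|+\|\mathbf n\|\big).$$

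*b) If $2k\le m-(1+\epsilon)n$ and $y=A^{\mathsf T}c_0+s_0+\mathbf n$, every $\hat c$ satisfies*

$$\|\hat c-c_0\|\le\Gamma\big(h(k+1,y-A^{\mathsf T}\hat c)+\|\mathbf n\|\big).$$

**Remark.** Uniqueness for all signals requires $2k\le n$ in (a) and $2k\le m-n$ in (b). For fixed $\epsilon$, only polylogarithmically many bits of accuracy are lost. The delays also need only that many bits, since moving each by at most $\eta$ changes $A$ by at most $2\pi m^{3/2}\eta$ in norm.

*Proof.* a) Remove all but the $k$ largest entries of $\hat s$. The removed vector and its image under $A$ have norm at most $m\,h(k+1,\hat s)$. What remains differs from $s_0$ by a $2k$-sparse vector. This gives (1), and we apply Theorem 1.

b) Delete the support of $s_0$ and the positions of the $k$ largest entries of $y-A^{\mathsf T}\hat c$. At least $(1+\epsilon)n$ coordinates remain. On them, $A^{\mathsf T}(\hat c-c_0)$ has norm at most $\sqrt m\,h(k+1,y-A^{\mathsf T}\hat c)+\|\mathbf n\|$. Apply Theorem 1 again. ∎

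### B. Some loss is necessary

For $\theta\equiv1$, the first $n$ columns have least singular value at most $ne^{-c\sqrt n}$ with high probability [15]. A bound of the form (3) therefore cannot include $j=n$. Away from that point, the constant must still grow at least polynomially.

**Proposition 5.** *Let $\theta\equiv1$. With probability tending to one as $n\to\infty$, we have $\sigma^{(j)}_{\min}(A)\le Cn^{-1/12}$ for all $3n/4\le j\le\min(2n,m)$.*

*Proof.* By the classical laws of uniform spacings, with probability tending to one, two delays differ by at most $n^{-3/2}$ and some arc of length $(\ln n)/(2n)$ contains no delay. Use the first $j$ columns.

For $j\ge n$, the two corresponding rows differ in norm by at most $Cn^{-1/2}$.

For $j\le n$, let $t_0$ be the center of the empty arc, put $\alpha=\pi\ln n/(4n)$, and let $\mathsf T_{j-1}$ be the Chebyshev polynomial. The function

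$$e\big((j-1)t/2\big)\,\mathsf T_{j-1}\!\left(\frac{\cos\pi(t-t_0)}{\cos\alpha}\right)$$

has frequencies $0,\dots,j-1$. Its modulus is at most one at every delay, and at least $\frac12e^{(j-1)\alpha}\ge cn^{3\pi/16}$ at $t_0$. Its coefficient vector thus has $\|As\|\le1$ and $\|s\|\ge cn^{3\pi/16-1/2}\ge cn^{1/12}$. ∎

## VI. Conclusion

One random delay per row makes all submatrices of a flat dictionary quasi-polynomially conditioned, except possibly those that are nearly square. The error bound of [1] and its decoding counterpart therefore hold with a quasi-polynomial constant over almost the whole uniqueness range.

The result is asymptotic, and the exponents 40 and 60 have not been optimized. We have not proved a polynomial constant, which Proposition 5 leaves possible. Like the bound of [1], ours assesses a given estimate and does not provide an efficient algorithm for finding one.

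## VII. Appendix

### A. Proof of Lemma 2

Let $-\frac12=c_0\le\dots\le c_r=m-\frac12$ be the half-integer endpoints of the bands. Put $\nu=\lceil\log_9(20m/\gamma)\rceil\le C\ln m$ and

$$F(y)=\prod_{0\le l\le\log_2(2m)}(y+2^l)^{2\nu}.$$

For $1\le y<2m$, every ratio $|y-2^l|/(y+2^l)$ is at most one, and one of them is at most $1/3$. Hence $0\le F(-y)/F(y)\le9^{-\nu}$.

For $y=2(\xi-c_b)$, which is an odd integer, the rational function

$$\chi_b(\xi)=\frac{F(y)}{F(y)+F(-y)}$$

is therefore within $9^{-\nu}$ of $\mathbf 1_{\xi>c_b}$, and its denominator is at least one. Let $p$ be the product of the $r+1$ denominators, and put $q_b=p\,(\chi_{b-1}-\chi_b)$. The degrees are at most $L=2\nu(r+1)(1+\lfloor\log_2(2m)\rfloor)$. Each linear factor has coefficients of size $O(m)$, which gives the coefficient bound. ∎

### B. Proof of Proposition 2

If $w\le B$, take all supports of members of $X$. There are at most $(m+1)^{rB}$ of them. So assume $w>B$. Then $\bar w=25w\ln m$. Put

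$$\kappa=\lceil w/B\rceil\le2w/B,\qquad \tau=2ra/\kappa,\qquad N_\rho(z)=\Big\{\xi:\frac{\rho}{2000\sqrt m}<|z_\xi|\le\rho\Big\}.$$

A *state* is a triple $(Y,T,\rho)$ with $Y\subset X$ and $\|z_{T^c}\|\le\rho$ for all $z\in Y$. We start from $(X,\emptyset,1)$ and split states by two operations.

*Step 1) Halving: the labels.* Suppose that $\rho\ge400\lambda$ and that $T$ has load at most $\bar w-2w$. Let $Q$ be the orthogonal projection onto $(M\mathbb C^T)^\perp$. Let $E$ be the image under $Q$ of the coordinate subspace belonging to the rows of $M_S$, and let $\Pi$ be the orthogonal projection onto $E$. Then $\dim E\le ra$.

In each band, choose the $\kappa$ indices with the largest $\|\Pi M\mathbf e_\xi\|$, or all indices if there are fewer. Call their union $H$. By (5), $\sum_{\xi\in H}\|\Pi M\mathbf e_\xi\|^2\le2ra$, and so

$$\|\Pi M\mathbf e_\xi\|^2\le\tau\qquad(\xi\notin H). \tag{10}$$

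For $z\in Y$, let $\tilde z$ be its restriction to $(T\cup H)^c$. Put $N=N_\rho(z)$ and $\nu=\lfloor2000^2\tau|N|\rfloor$. We have

$$\|\tilde z-\tilde z_N\|\le\rho/2000,\qquad \|\tilde z_N\|_1\le\rho\sqrt{|N|}.$$

If $\nu=0$, then (10) gives $\|\Pi M\tilde z_N\|\le\rho/2000$.

If $\nu\ge1$, put $\beta=(\rho/1000)\sqrt{\nu/\tau}$, so that $\beta\ge\sqrt2\,\|\tilde z_N\|_1$. Then $\tilde z_N$ is a convex combination of $0$ and the vectors $\pm\beta\mathbf e_\xi$, $\pm\sqrt{-1}\,\beta\mathbf e_\xi$ with $\xi\notin H$. Average $\nu$ independent draws from this combination. After applying $\Pi M$, the mean squared error is at most $\beta^2\tau/\nu=(\rho/1000)^2$.

In both cases, some word of $\nu$ letters, from an alphabet of size $4m+1$, determines $\Pi M\tilde z$ to within $\rho/400$. For each band $b$, append $\lfloor|N\cap I_b|/\kappa\rfloor$ copies of a new letter $b$. The result is the *label* of $z$. Its length is at most

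$$Cra\,|N_\rho(z)|/\kappa. \tag{11}$$

*Step 2) Halving: the new states.* Suppose $z,z'\in Y$ have the same label. Put $u=(z-z')_{T^c}$ and $v=\tilde z-\tilde z'$. Then $\|v\|\le\|u\|\le2\rho$ and $\|\Pi Mv\|\le\rho/200$. The vector $QMu=QM(z-z')$ is within $2\lambda$ of $E$. Therefore

$$|\langle QMu,Mv\rangle|\le\|Mu\|\,\|\Pi Mv\|+2\lambda\|Mv\|\le0.03\rho^2.$$

By (5), the Gram matrix of $M$ on $T\cup\operatorname{supp}z\cup\operatorname{supp}z'$ is within $\gamma$ of the identity. Since $u$ and $v$ vanish on $T$, this gives

$$\big|\langle Mu,Mv\rangle-\|v\|^2\big|\le4\gamma\rho^2,\qquad \|(I-Q)Mu\|,\ \|(I-Q)Mv\|\le\frac{2\gamma\rho}{\sqrt{1-\gamma}}.$$

Hence $\|v\|^2\le(0.03+8\gamma)\rho^2\le0.04\rho^2$.

Split $Y$ by labels. In each class choose a representative $z'$, and put $T'=T\cup H\cup N_\rho(z')$. Every member $z$ of the class satisfies

$$\|z_{T'^c}\|\le\rho/5+\rho/2000\le\rho/2.$$

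Each class thus gives a state of radius $\rho/2$. Because the labels agree, every member also satisfies

$$|(T'\setminus T)\cap I_b|\le2\kappa+|N_\rho(z)\cap I_b|. \tag{12}$$

*Step 3) Pruning.* Suppose that $\rho\ge\lambda$ and that $T$ has load at most $\bar w$. By Proposition 1(a), every $z\in Y$ is within $\beta'=4\rho/\sqrt\gamma$ of some $v\in V(T,S)$. Also $\dim V(T,S)\le2ra$, since $|T|\le r\bar w\le rn$. Put

$$T'=\{\xi:\max(|\mathrm{Re}\,v_\xi|,|\mathrm{Im}\,v_\xi|)>\beta'\}.$$

Then $T'\subset\operatorname{supp}z$ and $\|z_{T'^c}\|\le3\sqrt m\,\beta'\le2^B\rho$.

The set $T'$ is determined by which of $4m$ affine functions are positive, on a real space of dimension at most $4ra$. By the standard count for half-spaces, it has at most $(4m+1)^{4ra}$ possible values. Splitting $Y$ by $T'$ gives states of radius $2^B\rho$, whose sets have size at most $j$ and load at most $w$.

*Step 4) The schedule.* A *round* consists of $2B$ halvings followed by one pruning. It multiplies $\rho$ by $2^{-B}$. Start a new round as long as $\rho>2^{3B}\lambda$. There are at most $B$ rounds, and $\rho\ge2^B\lambda\ge400\lambda$ throughout them.

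A fixed coordinate of $z$ belongs to $N_\rho(z)$ for at most $1+\log_2(2000\sqrt m)\le12\ln m$ dyadic values of $\rho$. By (12), the load during a round is therefore at most

$$w+4B\kappa+12w\ln m\le9w+12w\ln m\le\bar w-2w.$$

So every operation is applicable. The sets in the final states form the required family $\mathcal T$.

*Step 5) Counting.* Along the history of a fixed $z$, each dyadic value of $\rho$ is used in at most two halvings. Since $\|z\|_0\le rw$, (11) bounds the total length of its labels by

$$D=\lceil Cr^2aB\ln m\rceil.$$

There are at most $7m$ different letters. Tag each letter with the number of its halving step, which is at most $2B^2$. The tagged letters and the outcomes of the prunings determine the final state. Hence

$$|\mathcal T|\le(14mB^2+1)^D(4m+1)^{4raB},$$

which proves (7). ∎
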